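\documentclass[12pt]{article}

\usepackage[sort]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{On a heavy-tailed envelope for a class of spatial models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An independence Metropolis-Hastings sampler is uniformly ergodic
  when a multiple of its proposal density dominates the target. For a
  hierarchical model this condition can be hard to check, because it
  must hold uniformly in the unknown precision parameters. Haran and
  Tierney (2012) gave such a bound for the Poisson-Markov random field
  model of disease mapping, with a proposal built from log-$t$ and
  multivariate-$t$ distributions. We give a short proof of their
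  result. When the random effects are measured in the norm defined by
  the proposal itself, three elementary inequalities suffice, and no
  partitioned inverse, Schur complement or eigenvalue calculation is
  needed. The proof also removes a restriction on the gamma priors and
  the need to regularize the center of the proposal. Like the original
  argument, it uses positive counts. We show separately that this
  assumption cannot be dropped, and determine exactly when the bound
  survives a zero count.
\end{abstract}

\section{Introduction}\label{sec:intro}

Estimates obtained by Markov chain Monte Carlo (MCMC) are easiest to
assess when the chain is uniformly ergodic. Under moment conditions
one then has a central limit theorem, consistent standard errors and a
justified rule for ending the simulation
\citep{Tierney1994,Jones2006}. \citet{HaranTierney2012} constructed
such a chain for the spatial model of \citet{Besag1991}. Their main
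result, Proposition~1 of their paper, says that the ratio of the
posterior density to a certain heavy-tailed approximation is bounded.
Uniform ergodicity of the independence sampler and the validity of a
rejection sampler follow at once.

The difficulty is that the center $m$ and the inverse scale matrix $C$
of the approximation depend on two precision parameters, either of
which may tend to zero or infinity. Haran and Tierney bound the
determinant of $C$ through a Schur complement and a spectral
decomposition. They estimate the two blocks of $m$ in Euclidean norm,
with and without precision weights, from a partitioned inverse of a
regularized version of $C$. They then split $C$ into three matrices
and bound a separate product for each. We know of no other proof of
their result. Related bounds are given by \citet{BrownJones2021} for
Poisson regression with a Gaussian prior of known covariance, and by
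\citet{Chan2026} for state space models at fixed parameter values.
Those bounds concern other proposals and do not require uniformity in
the precisions.

In this paper we keep the three quantities that Haran and Tierney
identified, namely the determinant, the center and the tails, but we
work throughout with the norm $\|\Theta\|_C=(\Theta^TC\Theta)^{1/2}$.
Its square is an explicit sum of squares, and each estimate can be
read off from that sum. Discarding terms bounds the determinant, the
Cauchy-Schwarz inequality bounds the center, and taking square roots
term by term bounds the tails. The individual devices are standard.
The first amounts to keeping one spanning tree in Kirchhoff's
matrix-tree expansion, and the second is the usual bound on a
penalized least squares fit. Our contribution is to observe that in
this norm they replace all of the block matrix calculations. The
original argument also requires one gamma shape parameter to be at
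least one and the center to be regularized. We need neither condition.

Section~\ref{sec:background} recalls the sampling theory and
Section~\ref{sec:model} specifies the model. In
Section~\ref{sec:samplers} we define the approximation and state the
results, and Section~\ref{sec:discussion} comments on their scope. The
complete proof of the bound is in Appendix~\ref{app:proofs}.
Appendix~\ref{app:limits}, on which that proof does not depend, treats
the limits of the result.

\section{Background}\label{sec:background}

Let $\pi$ and $r$ be positive probability densities on an open set
$\Omega\subset\Real^d$. Both samplers considered here rest on the
condition
\begin{equation}\label{eq:envelope}
  \pi(x)\le B\,r(x)\quad\text{for all }x\in\Omega,
  \text{ for some }B<\infty .
\end{equation}
Our densities are continuous, so \eqref{eq:envelope} is equivalent to
finiteness of the essential supremum of $\pi/r$.

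\subsection{Independence chains}\label{subsec:independence}

From a state $x$, the independence Metropolis-Hastings chain proposes
$y\sim r$ and moves there with probability
$\min\{1,\pi(y)r(x)/(\pi(x)r(y))\}$ \citep{Tierney1994}. Let $P$ be
its transition kernel. By Theorem~2.1 of \citet{Mengersen1996},
condition \eqref{eq:envelope} implies
\begin{equation}\label{eq:rate}
  |P^n(x,A)-\pi(A)|\le(1-1/B)^n
\end{equation}
for all $x$, all $n\ge1$ and all measurable $A$, so that the chain is
uniformly ergodic. By the same theorem, the chain is not even
geometrically ergodic if $\pi/r$ is essentially unbounded.

\subsection{Rejection sampling}

Under \eqref{eq:envelope} one can instead draw $X\sim r$ and keep it
with probability $\pi(X)/(Br(X))$. The retained values are exact draws
from $\pi$ \citep{vonNeumann1951}. Unnormalized densities may be used,
provided that a numerical bound on their ratio is available.

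\section{A generalized linear model for spatial counts}\label{sec:model}

Consider $N\ge2$ regions whose adjacency graph is connected (see
Section~\ref{sec:discussion} for other graphs). Let $Q$ be the
Laplacian of the graph, so that
$\phi^TQ\phi=\sum_{i\sim j}(\phi_i-\phi_j)^2$, with one term for each
unordered pair of neighbors. Given random effects
$\Theta=(\theta^T,\phi^T)^T\in\Real^{2N}$, the counts are independent,
with
\[
  Y_i\sim\text{Poisson}(E_ie^{\mu_i}),\qquad
  \mu_i=\theta_i+\phi_i,\qquad i=1,\dots,N,
\]
for known $E_i>0$. Given the precisions $\tau=(\tau_h,\tau_c)$, the
$\theta_i$ are independent $N(0,1/\tau_h)$ variables, and $\phi$
independently has the improper density
$\tau_c^{(N-1)/2}\exp(-\tau_c\phi^TQ\phi/2)$. The precisions have
independent gamma priors, with joint density
\[
  p(\tau)\propto\tau_h^{\alpha_h-1}\tau_c^{\alpha_c-1}
  e^{-\tau_h/\beta_h-\tau_c/\beta_c},\qquad
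  \alpha_h,\alpha_c,\beta_h,\beta_c>0 .
\]
The posterior density $\pi$ on $\Omega=(0,\infty)^2\times\Real^{2N}$
is therefore proportional to
\begin{equation}\label{eq:posterior}
  h(\tau,\Theta)=p(\tau)\,(\tau_h^N\tau_c^{N-1})^{1/2}\,e^{H},
\end{equation}
where
\[
  H=\sum_{i=1}^N(Y_i\mu_i-E_ie^{\mu_i})-\frac R2,\qquad
  R=\tau_h\sum_{i=1}^N\theta_i^2+\tau_c\sum_{i\sim j}(\phi_i-\phi_j)^2 .
\]

\section{Constructing the samplers}\label{sec:samplers}

We first describe the proposal of \citet{HaranTierney2012} and state
the bound. We then turn to the resulting samplers and to zero counts.

\subsection{The heavy-tailed approximation}\label{subsec:proposal}

Suppose that all counts are positive, so that $Y_i\ge1$. Put
$\hat\mu_i=\log(Y_i/E_i)$ and $V^{-1}=\Diag(Y_1,\dots,Y_N)$. For a
fixed $\delta\ge0$, define
\[
  C_\delta=\begin{bmatrix}
    V^{-1}+\tau_hI & V^{-1}\\
    V^{-1} & V^{-1}+\tau_c(Q+\delta I)
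  \end{bmatrix},\qquad
  b=\begin{bmatrix}V^{-1}\hat\mu\\ V^{-1}\hat\mu\end{bmatrix},\qquad
  m=C_\delta^{-1}b,
\]
and write $C=C_0$. Multiplying out the blocks gives
\begin{equation}\label{eq:norm}
  \|\Theta\|_C^2:=\Theta^TC\Theta=\sum_{i=1}^NY_i\mu_i^2+R .
\end{equation}
Lemma~\ref{lem:det} shows that $C$, and hence $C_\delta$, is positive
definite. We write $|C|$ for its determinant.

Treating each $\hat\mu_i$ as a $N(\mu_i,1/Y_i)$ observation leads to
the approximation $N(C^{-1}b,C^{-1})$ for $\Theta$ given $\tau$. Its
heavy-tailed counterpart is the multivariate-$t$ density
\[
  r_2(\Theta\mid\tau)=c_\nu\,|C|^{1/2}
  \left(1+\frac{\|\Theta-m\|_C^2}{\nu}\right)^{-(N+\nu/2)},
\]
where $\nu>0$ and $c_\nu$ depends only on $\nu$ and $N$. The choice
$\delta=0$ gives the proposal in Section~4.2 of Haran and Tierney.
Their proof takes $\delta>0$ in the center and leaves the scale matrix
unchanged. Our notation covers both versions.

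Finally, let $r_1(\tau)$ be a density under which $\log\tau_h$ and
$\log\tau_c$ are independent $t$ variables, with any locations, scales
and finite degrees of freedom. The proposal is
$r(\tau,\Theta)=r_1(\tau)\,r_2(\Theta\mid\tau)$.

\begin{proposition}\label{prop:envelope}
  Suppose that all counts are positive. For any
  $\alpha_h,\alpha_c,\beta_h,\beta_c,\nu>0$ and any $\delta\ge0$, the
  posterior is proper and
  \[
    \sup_{\tau_h>0,\ \tau_c>0,\ \Theta\in\Real^{2N}}
    \frac{\pi(\tau,\Theta)}{r(\tau,\Theta)}<\infty .
  \]
\end{proposition}
\begin{proof}
  The proof is given in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Sampling algorithms}

Proposition~\ref{prop:envelope} makes $r$ a valid proposal for
rejection sampling from $\pi$. It also gives the second result of
Haran and Tierney.

\begin{proposition}\label{prop:ergodic}
  Under the assumptions of Proposition~\ref{prop:envelope}, the
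  independence chain that proposes from $r$ and targets $\pi$ is
  uniformly ergodic.
\end{proposition}
\begin{proof}
  Proposition~\ref{prop:envelope} gives \eqref{eq:envelope}, and hence
  \eqref{eq:rate}.
\end{proof}

\subsection{Zero counts}

Haran and Tierney do not list positivity of the counts in their
statement, but their Lemmas~1 and~3 both use it. For data containing
zeros, they build the proposal with $1/2$ in place of each zero. The
next result shows that the bound can then fail, and identifies the
cases in which it holds.

\begin{proposition}\label{prop:zero}
  Suppose that some, but not all, counts are zero, and that each zero
  is replaced by $1/2$ in $V^{-1}$ and $\hat\mu$. Then the posterior
  is proper, and $\pi/r$ is bounded if and only if
  $\min(\alpha_h,\alpha_c)>(N+\nu+1)/2$.
\end{proposition}
\begin{proof}
  The proof is given in Appendix~\ref{app:limits}.
\end{proof}

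If all counts are zero the posterior is improper, since lowering every
$\phi_i$ by the same amount always increases $h$.

\section{Discussion}\label{sec:discussion}

The proof of Proposition~\ref{prop:envelope} comes down to the
inequality
\[
  \pi(\tau,\Theta)\le\text{constant}\times
  p(\tau)\,|C|^{1/2}e^{-\|\Theta-m\|_C}.
\]
Up to a constant, the right side is the prior for $\tau$ times a
density for $\Theta$ that has exponential tails and the same center
and scale as the proposal. This explains why the tuning constants play
no role. Any $r_1$ for which $p/r_1$ is bounded will do, and the scale
matrix of $r_2$ may be multiplied by any fixed positive number, for
instance to match covariances.

Connectedness, which the original proof assumes through the rank of
$Q$, is inessential in Propositions~\ref{prop:envelope}
and~\ref{prop:ergodic}. If the graph has $k$ components, applying
Lemma~\ref{lem:det} to each gives $|C|\ge\tau_h^N\tau_c^{N-k}$. The
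factor $\tau_c^{(k-1)/2}$ left over in \eqref{eq:posterior} merely
increases the shape $\alpha_c$.

Zero counts are a real limitation of the proposal. On a map with 87
regions, a single zero makes the independence chain fail to be
geometrically ergodic unless both prior shapes exceed $44+\nu/2$. We
also note that our constants are crude. They establish finiteness of
$B$, and are not intended for running a rejection sampler.

\appendix

\section{Proof of the bound}\label{app:proofs}

We draw three consequences from \eqref{eq:norm} and then combine them.
The constants $K_1$ and $K_2$ below depend only on the $Y_i$ and
$E_i$.

\begin{lemma}\label{lem:det}
  $C$ is positive definite and $|C|\ge\tau_h^N\tau_c^{N-1}$.
\end{lemma}
\begin{proof}
  Starting from any region, number the regions so that each $i\ge2$
  has a neighbor $i'<i$. Discarding terms in \eqref{eq:norm} and using
  $Y_1\ge1$,
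  \[
    \Theta^TC\Theta\ \ge\ \tau_h\sum_{i=1}^N\theta_i^2
    +(\phi_1+\theta_1)^2+\tau_c\sum_{i=2}^N(\phi_i-\phi_{i'})^2 .
  \]
  The $2N$ quantities being squared are the coordinates of $L\Theta$,
  where $L$ is lower triangular with unit diagonal. Thus
  $C\succeq L^TDL$ with $D=\Diag(\tau_hI_N,1,\tau_cI_{N-1})$. The
  determinant is monotone on positive definite matrices, so
  $|C|\ge|D|=\tau_h^N\tau_c^{N-1}$.
\end{proof}

\begin{lemma}\label{lem:center}
  $\|m\|_C\le K_1$, where $K_1=(\sum_iY_i\hat\mu_i^2)^{1/2}$.
\end{lemma}
\begin{proof}
  By the Cauchy-Schwarz inequality and \eqref{eq:norm},
  $b^T\Theta=\sum_iY_i\hat\mu_i\mu_i\le K_1\|\Theta\|_C$ for every
  $\Theta$. Hence
  $\|m\|_C^2\le m^TC_\delta m=b^Tm\le K_1\|m\|_C$.
\end{proof}

\begin{lemma}\label{lem:tail}
  $H\le K_2-\|\Theta\|_C$, where $K_2=\frac12+\sum_i2Y_i^2/E_i$.
\end{lemma}
\begin{proof}
  For $a,c>0$ and all real $x$,
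  \begin{equation}\label{eq:scalar}
    ax-ce^x\le 2a^2/c-a|x| .
  \end{equation}
  This is clear for $x\le0$, and for $x>0$ it follows from
  $2ax-ce^x\le2ax-cx^2/2\le2a^2/c$. Apply \eqref{eq:scalar} to each
  Poisson term, and use $Y_i\ge\sqrt{Y_i}$ and $R/2\ge\sqrt R-1/2$.
  This gives
  \[
    H\le K_2-\sum_{i=1}^N\sqrt{Y_i\mu_i^2}-\sqrt R\le K_2-\|\Theta\|_C,
  \]
  by \eqref{eq:norm} and subadditivity of the square root.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:envelope}]
  Put $d=\|\Theta-m\|_C$. Lemmas~\ref{lem:center} and~\ref{lem:tail}
  and the triangle inequality give $H\le K_1+K_2-d$. With
  Lemma~\ref{lem:det}, this yields
  $h\le e^{K_1+K_2}p(\tau)|C|^{1/2}e^{-d}$, so that
  \[
    \frac hr\ \le\ \frac{e^{K_1+K_2}}{c_\nu}\times
    \frac{p(\tau)}{r_1(\tau)}\times
    e^{-d}\left(1+\frac{d^2}{\nu}\right)^{N+\nu/2}.
  \]
  The last factor is bounded over $d\ge0$. The middle factor is a
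  product of two ratios of a gamma density to a log-$t$ density, and
  we may compute each on the log scale because the Jacobians cancel.
  There the gamma density is proportional to
  $\exp(\alpha x-e^x/\beta)$, which by \eqref{eq:scalar} is at most a
  constant times $e^{-\alpha|x|}$, while the reciprocal of a $t$
  density is bounded by a polynomial. So $h/r$ is bounded. In
  particular $0<\int h<\infty$, and dividing by $\int h$ completes the
  proof.
\end{proof}

\section{Limits of the bound}\label{app:limits}

Here $\lesssim$ and $\gtrsim$ denote inequalities up to a positive
factor that is free of $\tau$ and $\Theta$, and $\|\cdot\|$ is the
Euclidean norm.

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
  Start the numbering in Lemma~\ref{lem:det} at a region with a
  positive count. Then \eqref{eq:norm} and Lemmas~\ref{lem:det}
  and~\ref{lem:center} hold with the modified counts, while $H$ and
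  $K_2$ retain the observed counts. Put $s=|\mu_1|+\sqrt R$. Terms of
  $H$ with $Y_i=0$ are negative, so the proof of Lemma~\ref{lem:tail}
  gives $H\le K_2-s$. Since $s\ge\|D^{1/2}L\Theta\|$, we have
  $\int e^H\,d\Theta\lesssim|D|^{-1/2}$, and the posterior is proper
  by \eqref{eq:posterior}. Write $\gamma=(N+\nu+1)/2$, and note that
  \begin{equation}\label{eq:ratio}
    \frac\pi r\ \propto\ \frac p{r_1}
    \left(\frac{\tau_h^N\tau_c^{N-1}}{|C|}\right)^{1/2}e^H
    \left(1+\frac{\|\Theta-m\|_C^2}{\nu}\right)^{N+\nu/2}.
  \end{equation}

  \emph{Necessity.} Let $Y_j=0$, let $e_j$ be the $j$th unit vector,
  and let $\epsilon\downarrow0$ along either of the paths
  \[
    (\tau_h,\tau_c,\theta,\phi)=(\epsilon,1,-\epsilon^{-1/2}e_j,0),
    \qquad
    (\tau_h,\tau_c,\theta,\phi)=(1,\epsilon,0,-\epsilon^{-1/2}e_j).
  \]
  On each path $R$ is constant, $H\ge-\sum_iE_i-R/2$, and
  $\|\Theta-m\|_C\ge(2\epsilon)^{-1/2}-K_1$. The determinant $|C|$ is
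  a polynomial in $\epsilon$. On the first path it vanishes at
  $\epsilon=0$, where $\theta=-\phi=\mathbf 1$ is a null vector of
  $C$. Thus $\tau_h^N\tau_c^{N-1}/|C|\gtrsim\epsilon^{N-1}$ on both
  paths. Also $p/r_1\gtrsim\epsilon^\alpha|\log\epsilon|$, with
  $\alpha=\alpha_h$ on the first path and $\alpha=\alpha_c$ on the
  second. By \eqref{eq:ratio},
  $\pi/r\gtrsim\epsilon^{\alpha-\gamma}|\log\epsilon|$, which is
  unbounded if $\alpha\le\gamma$.

  \emph{Sufficiency.} Put $t=\min(1,\tau_h,\tau_c)$. In the proof of
  Lemma~\ref{lem:det} we may keep any $2N$ linearly independent forms
  among those squared in \eqref{eq:norm}. Keeping all $\theta_i$ and
  all $\mu_i$ gives $|C|\gtrsim\tau_h^N$. Keeping $\theta_1$, all
  $\mu_i$ and all $\phi_i-\phi_{i'}$ gives
  $|C|\gtrsim\tau_h\tau_c^{N-1}$. Together with Lemma~\ref{lem:det},
  these show that $\tau_h^N\tau_c^{N-1}/|C|\lesssim t^{N-1}$. Next,
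  $s\ge\sqrt t\,\|L\Theta\|\gtrsim\sqrt t\,\|\Theta\|$, so by
  \eqref{eq:norm} and Lemma~\ref{lem:center},
  \[
    1+\|\Theta-m\|_C^2/\nu\ \lesssim\ 1+\|\Theta\|^2+R\
    \lesssim\ (1+s^2)/t .
  \]
  Since $e^{-s}(1+s^2)^{N+\nu/2}$ is bounded, \eqref{eq:ratio} gives
  \[
    \pi/r\ \lesssim\ t^{-\gamma}p/r_1\
    \le\ (1+\tau_h^{-\gamma}+\tau_c^{-\gamma})\,p/r_1 .
  \]
  If $\alpha_h,\alpha_c>\gamma$, each of $p$, $\tau_h^{-\gamma}p$ and
  $\tau_c^{-\gamma}p$ is proportional to a product of gamma densities.
  Its ratio to $r_1$ is then bounded, as in Appendix~\ref{app:proofs}.
\end{proof}

A similar path shows that Haran and Tierney's regularization has to be
confined to the center, as it is in their proof. Suppose that all
counts are positive, $\delta>0$, and $C_\delta$ replaces $C$
throughout $r_2$. Take $\tau=(\epsilon,1)$ and
$\theta=-\phi=\epsilon^{-1/2}\mathbf 1$, with $\epsilon\downarrow0$.
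Then $H$ is constant, $|C_\delta|$ is bounded,
$\Theta^TC_\delta\Theta\ge\delta N/\epsilon$, and
$m^TC_\delta m\le K_1^2$ by the proof of Lemma~\ref{lem:center}. Hence
$\pi/r\gtrsim\epsilon^{\alpha_h-(N+\nu)/2}$, which is unbounded when
$\alpha_h<(N+\nu)/2$.

\begin{thebibliography}{9}

\bibitem[Besag et~al.(1991)]{Besag1991}
Besag, J., York, J., and Molli\'e, A. (1991).
Bayesian image restoration, with two applications in spatial statistics.
\emph{Annals of the Institute of Statistical Mathematics}, 43:1--20.

\bibitem[Brown and Jones(2021)]{BrownJones2021}
Brown, A. and Jones, G.~L. (2021).
Exact convergence analysis for Metropolis-Hastings independence
samplers in Wasserstein distances. arXiv:2111.10406.

\bibitem[Chan(2026)]{Chan2026}
Chan, J. C.~C. (2026).
Exact rejection sampling for non-Gaussian state space models.
arXiv:2608.21619.

\bibitem[Haran and Tierney(2012)]{HaranTierney2012}
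Haran, M. and Tierney, L. (2012).
On automating Markov chain Monte Carlo for a class of spatial models.
arXiv:1205.0499.

\bibitem[Jones et~al.(2006)]{Jones2006}
Jones, G.~L., Haran, M., Caffo, B.~S., and Neath, R. (2006).
Fixed-width output analysis for Markov chain Monte Carlo.
\emph{Journal of the American Statistical Association}, 101:1537--1547.

\bibitem[Mengersen and Tweedie(1996)]{Mengersen1996}
Mengersen, K.~L. and Tweedie, R.~L. (1996).
Rates of convergence of the Hastings and Metropolis algorithms.
\emph{The Annals of Statistics}, 24:101--121.

\bibitem[Tierney(1994)]{Tierney1994}
Tierney, L. (1994).
Markov chains for exploring posterior distributions (with discussion).
\emph{The Annals of Statistics}, 22:1701--1762.

\bibitem[von Neumann(1951)]{vonNeumann1951}
von Neumann, J. (1951).
Various techniques used in connection with random digits.
\emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38.

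\end{thebibliography}

\end{document}
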